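# Asymptotic Normality of Polyspectral Mean Estimators by Poisson Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyspectral mean is the integral of a higher-order spectrum against a weight function. Its natural estimator is a weighted sum of higher-order periodogram ordinates. We give a short proof of the central limit theorem of Ghosh, McElroy and Lahiri for these estimators. The cumulants of the discrete Fourier transform of the data are dominated by the corresponding cumulants for independent Poisson variables. For those variables, Parseval's identity turns the unweighted periodogram sum into an average of independent terms. This bounds all cumulants of the estimator, and their remainders, without any analysis of individual partitions. We also determine exactly which unbounded weights obey the theorem, and show by example that some must be excluded.

*Keywords:* Autocumulant; Central limit theorem; Higher-order periodogram; Majorant; Polyspectrum.

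## 1. Introduction

The spectral density describes the covariances of a stationary time series. To describe nonlinear or non-Gaussian behavior one also needs the autocumulants $\gamma(h)=\operatorname{Cum}(X_t,X_{t+h_1},\dots,X_{t+h_k})$, $h\in\mathbb Z^k$. The polyspectrum of order $k$, and the polyspectral mean with weight function $g$, are

$$
f_k(\lambda)=\sum_{h\in\mathbb Z^k}\gamma(h)e^{-\iota h'\lambda},
\qquad
M_g=\int_{[-\pi,\pi]^k}f_k(\lambda)g(\lambda)\,d\lambda ,
$$

where $\iota=\sqrt{-1}$. Theorem 1 of Ghosh, McElroy and Lahiri [2024], henceforth GML, states that the periodogram estimator of $M_g$ from $T$ observations is asymptotically normal at rate $\sqrt T$, for every $k\ge1$.

The case $k=1$ is classical; see Dahlhaus [1985] and Brillinger [2001]. Higher-order periodograms were studied by Brillinger and Rosenblatt [1967], and Keenan [1987] obtained limit distributions for functionals of higher-order sample cumulant spectra.

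The usual approach is to show that the $r$th cumulant of the estimator is $O(T^{1-r})$. The formula of Leonov and Shiryaev [1959] expresses this cumulant as a sum over partitions, and the main work is to find the power of $T$ contributed by each partition. GML encode the partitions by binary matrices and count the resulting constraints on the frequencies. In related problems, Sakhno [2014] counts Fejér kernels, Avram and Brown [1989] and Avram, Leonenko and Sakhno [2010] use graph integrals and generalized Hölder inequalities, and Féray [2018] uses spanning trees.

Our main contribution is to remove this step. The Leonov–Shiryaev formula has nonnegative coefficients, so the data may be replaced by any sequence whose discrete Fourier transform (DFT) has larger, nonnegative cumulants. Independent Poisson variables form such a sequence, and for them the whole sum can be evaluated at once. The same identity bounds the remainders in the DFT cumulants, which GML treat as zero when the frequencies do not sum to zero.

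The product formula, the method of cumulants and Lemma 1 below are standard, and the partitions that describe the limiting variance were identified by GML. Combining a majorant with Parseval's identity is an old device in Fourier analysis (Hardy and Littlewood [1935]). We have not seen the Poisson majorant used in this setting.

The second contribution concerns the statement. The hypotheses of GML allow unbounded weights, and for some of these the conclusion is false (Example 3). We give a necessary and sufficient condition, which bounded weights satisfy automatically. The theorem is thereby proved for every weight for which it is true. We also make the normalization in the variance formula explicit.

Section 2 fixes notation and gives the two examples on which the proof rests. The results are stated in Section 3 and proved in Section 4.

## 2. Background and examples

Frequencies are taken in $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $F_T\subset\mathbb T$ is the group of the $T$ Fourier frequencies $2\pi\ell/T$. For a vector $\alpha$ of frequencies, let $[\alpha]$ be the sum of its entries. Put $\delta(\alpha)=1$ if $[\alpha]=0$, and $\delta(\alpha)=0$ otherwise. Fix $k\ge1$ and set

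$$
n=k+1,\qquad H=\{\lambda\in\mathbb T^n:[\lambda]=0\},\qquad H_T=H\cap F_T^n .
$$

The first $k$ coordinates identify $H$ with $\mathbb T^k$. We write $\langle u\rangle$ and $\langle u\rangle_T$ for the averages of a function $u$ over $H$ and $H_T$. For $\alpha\in\mathbb T^p$ we write $f(\alpha)=f_{p-1}(\alpha_1,\dots,\alpha_{p-1})$, with $f_0=0$. When $[\alpha]=0$, this does not depend on the order of the entries. In this notation $M_g=(2\pi)^k\langle gf\rangle$.

Let $d(\alpha)=\sum_{t=1}^TX_te^{-\iota\alpha t}$ be the DFT, and let $D(\lambda)=\prod_{j=1}^n d(\lambda_j)$. The estimator is

$$
\widehat M_g=(2\pi)^kT^{-n}\sum_{\lambda\in H_T}g(\lambda)\Phi(\lambda)D(\lambda).
$$

Here $\Phi(\lambda)=0$ if some nonempty proper subvector of $\lambda$ has sum zero, and $\Phi(\lambda)=1$ otherwise. By taking complements, it is enough to test the subvectors of $(\lambda_1,\dots,\lambda_k)$. Hence

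$$
\langle1-\Phi\rangle_T\le 2^k/T. \tag{2.1}
$$

**Example 1 (the unweighted sum).** For $t_1,\dots,t_n\in\{1,\dots,T\}$, the sum $\sum_{\lambda\in H_T}\exp(-\iota\sum_j\lambda_jt_j)$ equals $T^k$ if all $t_j$ coincide, and vanishes otherwise. So if $d_Y$ and $D_Y$ are computed from any sequence $Y_1,\dots,Y_T$, we have the Parseval identity

$$
T^{-n}\sum_{\lambda\in H_T}D_Y(\lambda)=T^{-1}\sum_{t=1}^TY_t^{\,n}. \tag{2.2}
$$

**Example 2 (Poisson data).** Let $K>0$ and $\theta\ge0$. Take independent Poisson variables, with $Y_1,\dots,Y_{T-1}$ of mean $K$ and $Y_T$ of mean $K+\theta$. Every cumulant of a Poisson variable equals its mean. For $\alpha\in F_T^p$ we have $e^{-\iota T[\alpha]}=1$, and therefore

$$
\operatorname{Cum}\big(d_Y(\alpha_1),\dots,d_Y(\alpha_p)\big)
=\sum_{t=1}^T(EY_t)\,e^{-\iota t[\alpha]}
=KT\delta(\alpha)+\theta . \tag{2.3}
$$

We use two general facts about cumulants. The first is the product formula of Leonov and Shiryaev [1959]; see also Brillinger [2001, Theorem 2.3.2]. For an $r\times n$ table of random variables with all moments finite,

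$$
\operatorname{Cum}\Big(\prod_{j=1}^nZ_{1j},\dots,\prod_{j=1}^nZ_{rj}\Big)
=\sum_{\nu}\prod_{b\in\nu}\operatorname{Cum}\big(Z_{ij}:(i,j)\in b\big). \tag{2.4}
$$

The sum is over the *indecomposable* partitions $\nu$ of the table, namely those for which no nonempty proper set of rows forms a union of blocks. When $r=1$, every partition is indecomposable.

The second is the method of moments (Billingsley [1995, Theorem 30.2]) in its cumulant form. Write $\operatorname{Cum}_r$ for the $r$th cumulant. If real variables $Z_T$ satisfy $EZ_T\to0$, $\operatorname{Var}Z_T\to V<\infty$, and $\operatorname{Cum}_r(Z_T)\to0$ for each $r\ge3$, then $Z_T\Rightarrow\mathcal N(0,V)$. The value $V=0$ is allowed.

## 3. Asymptotic Results

### 3.1. Asymptotic mean and variance

The following assumption is in force throughout. It is Assumption A[$k$] of GML, imposed for all orders as in their theorem.

**Assumption A.** The real series $\{X_t\}$ has mean zero, and its joint moments of all orders are finite and invariant under time shifts. For every $p\ge2$,

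$$
\sum_{h\in\mathbb Z^{p-1}}\big(1+|h_1|+\dots+|h_{p-1}|\big)\,|\gamma(h)|<\infty . \tag{3.1}
$$

In particular, every polyspectrum is bounded and Lipschitz.

We call $g:H\to\mathbb C$ *admissible* if it meets the conditions of GML. That is, $g$ is integrable and almost everywhere continuous, and

$$
g(-\lambda)=\overline{g(\lambda)},\qquad \langle|g-g_T|\rangle=O(T^{-1}). \tag{3.2}
$$

Here $g_T$ is the step function equal to $g(\lambda)$ on the cell $\lambda+(0,2\pi/T]^k$, for each $\lambda\in F_T^k$. The symmetry condition makes $M_g$ and $\widehat M_g$ real.

For $\alpha\in F_T^p$, put $\kappa(\alpha)=\operatorname{Cum}(d(\alpha_1),\dots,d(\alpha_p))$. The next estimate is due to Brillinger and Rosenblatt [1967]. We include its short proof.

**Lemma 1.** *For each $p_0$ there is $K>0$ such that, for all $T$, all $p\le p_0$ and all $\alpha\in F_T^p$,*

$$
|f(\alpha)|\le K,\qquad |\kappa(\alpha)-T\delta(\alpha)f(\alpha)|\le K .
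$$

**Proposition 1.** *If $g$ is bounded and admissible, then $E\widehat M_g=M_g+O(T^{-1})$.*

To treat the other cumulants, regard $\Lambda\in H^r$ as an $r\times n$ table with rows $\lambda^1,\dots,\lambda^r$. Let $\Lambda_b$ be the vector of its entries in a block $b$, and put $w(\Lambda)=\prod_{i=1}^r(2\pi)^kg(\lambda^i)\Phi(\lambda^i)$. Multilinearity and (2.4) give

$$
\operatorname{Cum}_r(\widehat M_g)=T^{-rn}\sum_{\Lambda\in H_T^r}w(\Lambda)\sum_\nu\prod_{b\in\nu}\kappa(\Lambda_b). \tag{3.3}
$$

Let $L_r$ be the same expression with each $\kappa(\Lambda_b)$ replaced by its leading term $T\delta(\Lambda_b)f(\Lambda_b)$. The following proposition is the result of the Poisson comparison.

**Proposition 2.** *If $g$ is bounded, then for every $r\ge1$,*

$$
\operatorname{Cum}_r(\widehat M_g)=O(T^{1-r}),\qquad \operatorname{Cum}_r(\widehat M_g)-L_r=O(T^{-r}).
$$

The limiting variance can now be read from $L_2$. Let $\mathcal P$ be the set of partitions of the $2\times n$ table in which every block meets both rows. For $\nu\in\mathcal P$, with $|\nu|$ blocks, define

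$$
H_\nu=\{\Lambda=(\lambda,\omega)\in H^2:\ [\Lambda_b]=0\text{ for all }b\in\nu\}.
$$

As coordinates on $H_\nu$, take $\lambda_1,\dots,\lambda_k$ and all but one of the $\omega_j$ in each block. The equations $[\lambda]=0$ and $[\Lambda_b]=0$ give the other entries as integer combinations of these, and $[\omega]=0$ then follows. Thus $H_\nu$ is a torus of dimension $2n-1-|\nu|$. With $d\Lambda$ denoting Lebesgue measure in these coordinates, set

$$
V(g)=\sum_{\nu\in\mathcal P}(2\pi)^{|\nu|-1}\int_{H_\nu}g(\lambda)g(\omega)\prod_{b\in\nu}f(\Lambda_b)\,d\Lambda . \tag{3.4}
$$

**Proposition 3.** *If $g$ is bounded and admissible, then $T\operatorname{Var}\widehat M_g\to V(g)$.*

To compare (3.4) with GML, replace $\omega$ by $-\omega$, number the $m$ blocks, and record their parts in the two rows by $m\times n$ incidence matrices $A$ and $B$. This gives

$$
V(g)=\sum_{m=1}^{k+1}\frac{(2\pi)^{m-1}}{m!}\sum_{A,B}\int_{A\lambda=B\omega}g(\lambda)\overline{g(\omega)}\prod_{j=1}^m f(\lambda_{A_j},-\omega_{B_j})\,d\Lambda ,
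$$

where $\lambda_{A_j}$ and $\omega_{B_j}$ list the entries in block $j$. This is their formula (3.7), in which the measure on the constraint set is not specified and the sign of $\omega$ is suppressed. As a check on the normalization, take $k=1$, $g=1/(2\pi)$ and i.i.d. data. Then $\widehat M_g$ is the sample variance, and (3.4) gives the familiar value $EX_1^4-(EX_1^2)^2$.

### 3.2. Asymptotic normality

**Theorem 1.** *Under Assumption A, for every $k\ge1$ and every bounded admissible $g$,*

$$
\sqrt T\,\big(\widehat M_g-M_g\big)\Rightarrow\mathcal N\big(0,V(g)\big)\qquad\text{as }T\to\infty .
$$

For a general weight, let $g^s$ be the average of $g$ over the $n!$ permutations of $(\lambda_1,\dots,\lambda_n)$. Replacing $g$ by $g^s$ changes neither $\widehat M_g$ nor $M_g$. Also $V(g^s)=V(g)$ whenever the integrals defining $V(g)$ converge absolutely, since permuting the entries of either row only permutes the terms of (3.4).

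**Theorem 2.** *For an admissible $g$, not necessarily bounded, the following are equivalent.*

*(a) $\langle|g^s|^2\Phi\rangle_T\to\langle|g^s|^2\rangle<\infty$.*

*(b) For every series satisfying Assumption A, the integrals defining $V(g^s)$ converge absolutely and $\sqrt T(\widehat M_g-M_g)\Rightarrow\mathcal N(0,V(g^s))$.*

*(c) The conclusion of (b) holds for i.i.d. standard normal $X_t$.*

Bounded admissible weights satisfy (a), by Riemann integrability and (2.1). A weight specified on the cube $[-\pi,\pi]^k$ may lose its symmetry on the faces when opposite faces are identified. Such weights are also covered, because the proof of Theorem 2 uses the symmetry only almost everywhere.

**Example 3 (admissibility does not imply (a)).** Let $k=2$ and $a_j=2\pi2^{-j}$ for $j\ge2$. Put $g=1+2^j$ at the two points $\pm(a_j,a_j)$, and $g=1$ elsewhere. This function is symmetric and is continuous off a countable set. It is admissible because

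$$
\langle|g-g_T|\rangle=T^{-2}\sum_{j\ge2:\ 2^j\mid T}2^{j+1}\le 4/T .
$$

We have $g^s\ge1$ everywhere and $\langle|g^s|^2\rangle=1$. For $T=2^j$, the grid point $(a_j,a_j)$ has $\Phi=1$ and $g^s\ge1+T/6$. Hence $\langle|g^s|^2\Phi\rangle_T\ge\langle\Phi\rangle_T+1/36$, and (a) fails. The stated limit therefore fails for Gaussian white noise, although $V(g)$ is finite.

## 4. Proofs

### 4.1. Proof of Lemma 1

For $p=1$, both $\kappa$ and $f$ vanish. For $p\ge2$, multilinearity and stationarity give

$$
\kappa(\alpha)=\sum_{h\in\mathbb Z^{p-1}}\gamma(h)e^{-\iota(h_1\alpha_1+\dots+h_{p-1}\alpha_{p-1})}\sum_t e^{-\iota t[\alpha]},
$$

where $t$ and all $t+h_j$ must lie in $\{1,\dots,T\}$. The inner sum omits at most $\sum_j|h_j|$ terms from the full sum over $1\le t\le T$, which equals $T\delta(\alpha)$. So any $K$ exceeding the sums (3.1) for $p\le p_0$ will do. ∎

### 4.2. Proof of Proposition 1

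Let $\lambda\in H_T$ with $\Phi(\lambda)=1$, and apply (2.4) with $r=1$. The partition with one block gives $Tf(\lambda)+O(1)$. In any other partition every block has $\delta=0$, so the product is $O(1)$ by Lemma 1. These bounds are uniform in $\lambda$, and $\langle|g|\rangle_T=\langle|g_T|\rangle=O(1)$. Thus

$$
E\widehat M_g=(2\pi)^k\langle g\Phi f\rangle_T+O(T^{-1}). \tag{4.1}
$$

For Lipschitz $\varphi$ we have $\langle g\varphi\rangle_T=\langle g_T\varphi_T\rangle$ and $\sup|\varphi_T-\varphi|=O(T^{-1})$. By (3.2),

$$
\langle g\Phi\varphi\rangle_T=\langle g\varphi\rangle+O(T^{-1})+O\big(\langle|g|(1-\Phi)\rangle_T\big). \tag{4.2}
$$

Both displays hold for every admissible $g$. If $g$ is bounded, the last term is $O(T^{-1})$ by (2.1). Now take $\varphi=f$. ∎

### 4.3. Proof of Proposition 2

Take $K$ from Lemma 1 with $p_0=rn$. For $\theta\ge0$, put

$$
S(\theta)=T^{-rn}\sum_{\Lambda\in H_T^r}\sum_\nu\prod_{b\in\nu}\big(KT\delta(\Lambda_b)+\theta\big).
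$$

Each factor $\kappa(\Lambda_b)$ in (3.3) is a leading term of modulus at most $KT\delta(\Lambda_b)$, plus a remainder of modulus at most $K$. Multiply out and compare term by term. The terms containing no remainder make up $L_r$, and their counterparts in $S(K)$ make up $S(0)$. With $G=(2\pi)^k\sup|g|$, we obtain

$$
|\operatorname{Cum}_r(\widehat M_g)|\le G^rS(K),\qquad
|\operatorname{Cum}_r(\widehat M_g)-L_r|\le G^r\big(S(K)-S(0)\big).
$$

By (2.3) and (2.4), $S(\theta)$ is exactly the $r$th cumulant of $T^{-n}\sum_{\lambda\in H_T}D_Y(\lambda)$ for the Poisson data of Example 2. By (2.2), this variable is an average of independent terms, so its cumulants add. Let $c(\mu)$ be the $r$th cumulant of the $n$th power of a Poisson variable with mean $\mu$. Then

$$
S(\theta)=\operatorname{Cum}_r\Big(T^{-1}\sum_{t=1}^TY_t^{\,n}\Big)=\frac{(T-1)\,c(K)+c(K+\theta)}{T^{r}} .
$$

Hence $S(K)=O(T^{1-r})$ and $S(K)-S(0)=\big(c(2K)-c(K)\big)T^{-r}$. ∎

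### 4.4. Proof of Proposition 3

By Proposition 2, it is enough to find the limit of $TL_2$. In a nonzero term of $L_2$, every block has sum zero and both rows have $\Phi=1$. No block can therefore be a proper part of one row, and indecomposability excludes a block equal to a whole row. Only $\nu\in\mathcal P$ remain, and so

$$
TL_2=\sum_{\nu\in\mathcal P}T^{-(2n-1-|\nu|)}\sum_{\Lambda\in H_\nu\cap H_T^2}w(\Lambda)\prod_{b\in\nu}f(\Lambda_b).
$$

In the coordinates on $H_\nu$, the term for $\nu$ is an average over the grid of mesh $2\pi/T$.

These coordinates show that if $(\lambda,\omega)$ is uniform on the group $H_\nu$, then $\lambda$ is uniform on $H$. Exchanging the rows shows that $\omega$ is uniform too. The same statements hold on the grids. By (2.1), dropping the factors $\Phi$ therefore costs $O(T^{-1})$. The uniform marginals also show that the bounded function $g(\lambda)g(\omega)\prod_bf(\Lambda_b)$ is almost everywhere continuous on $H_\nu$, and hence Riemann integrable.

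Its grid average thus tends to its integral divided by $(2\pi)^{2k+1-|\nu|}$. Including the factor $(2\pi)^{2k}$ from $w$ gives (3.4). ∎

### 4.5. Proof of Theorem 1

Let $Z_T=\sqrt T(\widehat M_g-M_g)$. Proposition 1 gives $EZ_T\to0$, and Proposition 3 gives $\operatorname{Var}Z_T\to V(g)$. For $r\ge3$, Proposition 2 gives $\operatorname{Cum}_r(Z_T)=O(T^{1-r/2})\to0$. The method of moments applies. ∎

### 4.6. Proof of Theorem 2

Write $u=g^s$. For complex $Z$, let $\operatorname{Var}Z=E|Z-EZ|^2$. Clearly (b) implies (c).

**(a) implies (b).** We bound the bias and the variance, and then use the customary approximation by trigonometric polynomials.

*Bias.* Let $B_T$ be the union of the cells whose grid point has $\Phi=0$. At each point of $B_T$, the sum of some nonempty set of the $k$ coordinates lies in $(0,2\pi k/T]$ modulo $2\pi$. So $B_T$ fills at most a fraction $k2^kU/T$ of any cube of side $2\pi/U$, for $U\ge1$. With $J=\lfloor\log_2T\rfloor$, write

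$$
g_T=g_1+\sum_{j=1}^J\big(g_{2^j}-g_{2^{j-1}}\big)+\big(g_T-g_{2^J}\big).
$$

The $j$th difference is constant on cells of side $2\pi2^{-j}$, and has $L^1$ norm $O(2^{-j})$ by (3.2). Its absolute integral over $B_T$ is therefore $O(T^{-1})$, uniformly in $j$. The same bound holds for the constant $g_1$ and, by (3.2), for the last term. Hence $\langle|g|(1-\Phi)\rangle_T=O(T^{-1}\log T)$.

Now (4.1) and (4.2) give $\sqrt T(E\widehat M_g-M_g)\to0$. For Lipschitz $\varphi$, (4.2) also gives

$$
\langle u\Phi\varphi\rangle_T=\langle g\Phi\varphi^s\rangle_T\to\langle g\varphi^s\rangle=\langle u\varphi\rangle . \tag{4.3}
$$

*Variance.* Put $\rho(\lambda,\omega)=|\operatorname{Cum}(D(\lambda),D(-\omega))|$. This function is symmetric, because $D(-\omega)=\overline{D(\omega)}$. Fix $\lambda\in H_T$ with $\Phi(\lambda)=1$. Expand by (2.4), bound each factor by $KT\delta+K$, and sum over all $\omega\in F_T^n$.

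For each partition, the sum factors over the blocks. A block containing $q\ge1$ entries of the second row contributes $KT\cdot T^{q-1}+KT^q=2KT^q$. Any other block is a proper part of $\lambda$ and contributes $K$. Thus $\sum_\omega\rho(\lambda,\omega)=O(T^n)$, uniformly in such $\lambda$. For any function $v$ on $H$, the inequality $2|v(\lambda)v(\omega)|\le|v(\lambda)|^2+|v(\omega)|^2$ then gives

$$
T\operatorname{Var}\widehat M_v\le(2\pi)^{2k}T^{1-2n}\sum_{\lambda,\omega\in H_T}|v(\lambda)|^2\Phi(\lambda)\rho(\lambda,\omega)\le C\langle|v|^2\Phi\rangle_T, \tag{4.4}
$$

with $C$ independent of $v$ and $T$.

*Approximation.* Let $P_N$ be the cubical partial sums of the Fourier series of $u$, so that $P_N\to u$ in $L^2$. Their coefficients are real, so they are bounded admissible weights. Expanding the square and using (a), (4.3) and (2.1), we get $\langle|u-P_N|^2\Phi\rangle_T\to\langle|u-P_N|^2\rangle$. Put $W_T(v)=\sqrt T(\widehat M_v-E\widehat M_v)$. By (4.4),

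$$
\lim_{N\to\infty}\limsup_{T\to\infty}E|W_T(u)-W_T(P_N)|^2=0 .
$$

For each $N$, Theorem 1 and Proposition 1 give $W_T(P_N)\Rightarrow\mathcal N(0,V(P_N))$. By the Cauchy–Schwarz inequality and the uniform marginals of Section 4.4, each integral in (3.4) is a bounded bilinear form on $L^2(H)$. So the integrals defining $V(u)$ converge absolutely, and $V(P_N)\to V(u)$. These three limits imply $W_T(u)\Rightarrow\mathcal N(0,V(u))$ (Billingsley [1999, Theorem 3.2]). Together with the bias bound, this proves (b).

**(c) implies (a).** For standard normal white noise, $\kappa(\alpha)=T\delta(\alpha)$ when $\alpha$ has two entries, and $\kappa(\alpha)=0$ otherwise. Only the $n!$ pairings between the two rows contribute to the variance and to (3.4). Thus

$$
T\operatorname{Var}\widehat M_u=(2\pi)^{2k}n!\,\langle|u|^2\Phi\rangle_T,\qquad
V(u)=(2\pi)^{2k}n!\,\langle|u|^2\rangle .
$$

It remains to show that the weak convergence of $Z_T=\sqrt T(\widehat M_g-M_g)$ forces its variance to converge to $V(u)$.

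Every polynomial $Q$ of degree at most $n$ in jointly Gaussian variables satisfies $E|Q|^4\le C_n(E|Q|^2)^2$, with $C_n$ depending only on $n$ (Janson [1997, Theorem 5.10]). This applies to $Z_T$, and the Paley–Zygmund inequality gives

$$
P\big(|Z_T|^2\ge\tfrac12E|Z_T|^2\big)\ge\frac1{4C_n}.
$$

Since $\{Z_T\}$ is tight, $E|Z_T|^2$ is bounded, and hence so is $E|Z_T|^4$. By uniform integrability, $\operatorname{Var}Z_T\to V(u)<\infty$, which is (a). ∎
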